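# Price Waves of Mean-Based Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-based algorithms (MBAs), such as Hedge, learn to avoid dominated actions, and for this reason they reach competitive prices in Bertrand markets. Once some consumers are loyal, as in the models of Varian and of Burdett and Judd, dominance says little and the equilibrium is unstable. We determine what MBAs do in these markets when firms learn from a common price history on a fine grid. Whichever MBAs are used, prices approach either the equilibrium or one of a sequence of explicit Edgeworth cycles, which we call *waves*. Fictitious play always selects the first wave, and so does Hedge from almost every initial condition. If an undercut firm keeps a fraction $\ell$ of its demand, the equilibrium price is the harmonic mean of $\ell$ and the monopoly price $1$. The time-average price under Hedge instead returns forever to the geometric mean $\sqrt\ell$, and no MBA goes higher. The ratio of the two is unbounded as the market approaches Bertrand competition. We also find the exact worst and best long-run prices of the class, and we show that for small $\ell$ the first wave withstands differences between two firms' histories.

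## 1 Introduction

Sellers increasingly leave their prices to learning algorithms, and it matters to consumers which algorithms can be trusted to compete. No regret is not enough for this [17, 18]. The standard positive results concern *mean-based algorithms* (MBAs) [4], which rarely play an action that trails the best one in hindsight. MBAs carry out iterated elimination of dominated actions, so they reach competitive outcomes in Bertrand markets and in first-price auctions [3, 9, 18]. Galgana [10] recently proposed measuring a class of algorithms by its worst and best long-run outcomes, its *extrema*. From auction examples and a three-price instance of Varian's model of sales [20], that paper suggests that reacting to running averages in every round is what keeps collusive outcomes away.

These analyses stop at two points:

- Elimination arguments need a market that is nearly dominance solvable.
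- MBA extrema have been computed only where fictitious play (FP) converges.

Varian's model on a realistic price grid meets neither requirement. Any positive share of loyal consumers leaves a whole interval of prices undominated, and the resulting mixed equilibrium is unstable under learning [1, 14]. Instability does not say where prices go instead. Our question is therefore:

*What prices do mean-based algorithms charge when they cannot settle on the equilibrium?*

### 1.1 Contributions

We answer this question on fine price grids for firms that share a price history. This covers two firms running the same algorithm in Varian's model, and many firms running different algorithms in the model of Burdett and Judd [5]. Throughout, $\ell\in(0,1)$ is the fraction of its demand that a firm keeps when undercut.

**Classification.** Under any MBAs, prices eventually follow a *$k$-wave* for some $k\in\{1,2,\dots,\infty\}$ (Theorem 1). In a $k$-wave, $k$ clusters of prices, equally spaced on a logarithmic scale, slide from $1$ down to $\ell$ and restart at $1$. The case $k=\infty$ is the equilibrium. Each wave has a closed form, and there is no other long-run behavior.

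**Selection.** FP selects $k=1$. So do Hedge and other follow-the-regularized-leader (FTRL) algorithms, from almost every initial condition (Theorem 2). For small $\ell$ on geometric grids, this wave also attracts nearby play by two different MBAs with different histories (Theorem 4).

**Consequences for prices.** The worst extremum, best extremum, and highest recurring value of the average price are

$$\frac{2\ell}{1+\ell},\qquad \frac{\ell\log(1/\ell)}{1-\ell},\qquad \sqrt\ell$$

(Theorem 3). The first is the equilibrium price. Hedge attains both the first and the last, so its average profit repeatedly reaches $(1+\ell)/(2\sqrt\ell)$ times the equilibrium profit. If FP slightly discounts old data, an unbounded ratio persists at all large times (Corollary 1).

## 2 Related Work

**Mean-based learning.** MBAs were defined in [4], and their convergence to competitive outcomes is studied in [3, 9, 18]. Galgana [10] computes the extrema of a weaker class in every finite game, and those of MBAs in certain $2\times n$ games. That paper leaves open the MBA extrema when FP cycles, and asks how near simple uncoordinated algorithms come to the extrema. We answer both questions for MBAs with a common history in the symmetric version of its pricing market. High prices under no-regret learning were previously obtained from coarse correlated equilibria [17, 18], whereas ours arise from standard algorithms.

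**Price dispersion.** Hopkins and Seymour [14] showed that dispersed price equilibria can be unstable because payoffs are positive definite, a property we also use. Lahkar [15] proved instability under perturbed best responses and found a limit cycle in a special case. Hahn [11] studied evolutionary dynamics in Varian's model. Benaïm, Hofbauer, and Hopkins [1] proposed the time average of a best-response cycle as the prediction for such games, and Corollary 1 evaluates its mean price. Cycles and upward-skewed prices also appear in experiments [6]. Relatedly, Heymann [12] exhibits a stable FP cycle in a first-price auction with three positive bids, and Ostrovski and van Strien [19] show that FP can outperform equilibrium. We know of no earlier global classification, or formula for long-run profits, on fine grids.

**Techniques.** The passage from learning to best-response paths is standard [2, 13], as is the level-crossing argument that ends the proof of Theorem 1. Volume expansion in score space was developed by Cheung and Piliouras [7]. Our first wave has the profile of the periodic Camassa–Holm peakon, and our Lyapunov function compares a maximum with an $H^1$ norm, as stability proofs for peakons do [8, 16].

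## 3 Model

**Game.** Two firms with zero costs sell to consumers who value a good at $1$. Each firm has $\ell$ loyal consumers, and $s\doteq1-\ell$ shoppers buy from the cheaper firm, splitting evenly at ties. With $\kappa\doteq(1+\ell)/2$, price $a$ earns against price $b$

$$u(a,b)\doteq\begin{cases}a,&a<b,\\ \kappa a,&a=b,\\ \ell a,&a>b.\end{cases}$$

We extend $u$ bilinearly. With continuous prices, the equilibrium is supported on $[\ell,1]$ and gives each firm profit $\ell$. A firm sells $\kappa$ units on average, so consumers pay $\ell/\kappa$ per unit.

Prices lie in a finite grid $\mathcal A\subset[0,1]$ containing $1$. Let $L\doteq\log(1/\ell)$. The *mesh* $h$ is the largest distance between consecutive points of $\{\log(1/a):a\in\mathcal A,\ a>\ell\}\cup\{L\}$. We fix $\ell$, let time tend to infinity on a fixed grid, and then let $h\to0$.

**Learning.** A *market* is a sequence $p_t\in\Delta(\mathcal A)$ of price distributions. After round $t$, each firm observes $u(\cdot,p_t)$, which is the feedback used in [10]. Markets arise in two ways.

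- In *self-play*, both firms run the same algorithm and so use the same strategy $p_t$.
- In a *Burdett–Judd market*, a continuum of firms is divided into finitely many groups with shares $\omega_i>0$, each with its own algorithm, and $p_t=\sum_i\omega_ip_{i,t}$. Per firm, $\ell$ consumers see one random price and $s/2$ see two, which gives the same payoffs.

**Empirical strategies.** Let $\bar p_T\doteq T^{-1}\sum_{t\le T}p_t$. Price $a$ has *score* $U_T(a)\doteq Tu(a,\bar p_T)$ and *gap* $\delta_T(a)\doteq\max_{b\in\mathcal A}u(b,\bar p_T)-u(a,\bar p_T)$. The average price paid through round $T$ is

$$\mathrm{Price}_T\doteq\frac1{\kappa T}\sum_{t\le T}u(p_t,p_t),$$

and average profit is $\kappa\,\mathrm{Price}_T$.

**Definition 1 (Mean-based market).** An algorithm is an *MBA* with thresholds $\gamma_t\to0$ if in round $t+1$ it gives probability at most $\gamma_t$ to each price with $\delta_t(a)>\gamma_t$. A market is *mean-based* if

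$$\sum_{t\le T}\sum_ap_{t+1}(a)\,\delta_t(a)=o(T).\tag{1}$$

For an MBA, the inner sum is at most $(|\mathcal A|+1)\gamma_t$. Hence MBAs generate mean-based markets, even with arbitrary exploration on $o(T)$ rounds.

## 4 Guarantees

We classify all mean-based markets in Section 4.1 and identify the behavior of standard algorithms in Section 4.2. Section 4.3 derives the extrema, and Section 4.4 drops the common history.

### 4.1 Waves

We describe the empirical distribution through its payoff curve $a\mapsto u(a,\bar p_T)$ on $(\ell,1]$. For an integer $k\ge1$, let $F_k$ be the even, $L/k$-periodic function with

$$F_k(v)\doteq\frac{\cosh(v-L/(2k))}{\cosh(L/(2k))}\qquad(0\le v\le L/k),$$

and let $F_\infty\doteq1$. The map $\tau\mapsto e^\tau F_k(\tau)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

**Definition 2 (Wave).** The *$k$-wave* is

$$W_k(t,a)\doteq\ell\,\frac{F_k(\log(1/a)-\tau)}{F_k(\tau)},\qquad\text{where } t=e^\tau F_k(\tau).$$

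A market *follows the $k$-wave within* $\varepsilon\in(0,1)$ if, for every large $T$, there is $c>0$ with

$$|u(a,\bar p_t)-W_k(ct,a)|\le\varepsilon\qquad(\ell<a\le1,\ \ T\le t\le T/\varepsilon).\tag{2}$$

For finite $k$, the curve $W_k(t,\cdot)$ has $k$ peaks, which are the prices currently charged. The curve $W_\infty\equiv\ell$ is the equal-profit condition of the equilibrium.

**Theorem 1.** *For every $\varepsilon$ and every sufficiently fine grid, each mean-based market follows the $k$-wave within $\varepsilon$ for some $k\in\{1,2,\dots,\infty\}$.*

The proof has three steps (Sections A and B). First, if each round is weighted by the price charged, the game becomes invariant under rotations of a circle that joins price $\ell$ to price $1$. Second, a passing cluster of prices reverses the slope of the score curve without changing its magnitude. This yields an exact formula for the curve's $H^1$ norm. Third, the ratio of the largest score to that norm can only increase, and it is constant only on waves.

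### 4.2 Learning Algorithms

Under *FP*, all firms charge one common best response to $\bar p_t$, after an arbitrary finite initial history. Under *FTRL*, group $i$ plays

$$p_{i,t+1}=\arg\max_{p\in\Delta(\mathcal A)}\Big\{\eta_{i,t}\langle b_i+U_t,p\rangle-\sum_a\rho_i(p(a))\Big\}.\tag{3}$$

Here $b_i\in\mathbb R^{\mathcal A}$ is an initial score, and $\eta_{i,t}=c_i(t+1)^{-\alpha_i}$ with $c_i>0$ and $0\le\alpha_i<1$. Each $\rho_i$ is $C^2$ on $(0,1]$, with $\rho_i''>0$ and $\rho_i'(0+)=-\infty$. This includes the entropy (Hedge), Tsallis, and log-barrier regularizers. Self-play is the case of one group.

Define $P$ on $(0,\infty)$ by

$$P(t)\doteq\frac{\sqrt{\ell(2\kappa t-1)}}{\kappa t}\quad(1\le t\le1/\ell),\qquad P(t/\ell)=P(t).$$

It rises from $\ell/\kappa$ at $t=1$ to $\sqrt\ell$ at $t=1/\kappa$, and falls back to $\ell/\kappa$ at $t=1/\ell$.

**Theorem 2.** *For every $\varepsilon$ and every sufficiently fine grid, FP follows the $1$-wave within $\varepsilon$, and so does FTRL for Lebesgue-almost every $(b_i)_i$. With the same $c$ as in (2),*

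$$|\mathrm{Price}_t-P(ct)|\le\varepsilon\qquad(T\le t\le T/\varepsilon).\tag{4}$$

The first wave is the only one on which a single price is charged at a time. FP has this property by construction. For FTRL, every round with two serious candidate prices expands volume in score space. Since scores grow only linearly, such rounds must be rare for almost every initial score (Section C.1).

The cycles in Theorem 2 lengthen geometrically. They have a steady length under *$d$-discounted FP*, where the common price in round $t+1$ maximizes $\sum_{t'\le t}d^{\,t-t'}u(\cdot,p_{t'})$.

**Corollary 1.** *For every $\varepsilon$, every sufficiently fine grid, and every $d<1$ close enough to $1$, $d$-discounted FP satisfies, for all large $T$,*

$$\Big|\mathrm{Price}_T-\frac{\sqrt\ell\,(\pi-4\arctan\sqrt\ell)}{\log(1/\ell)}\Big|\le\varepsilon.$$

### 4.3 Price Extrema

The first two quantities below are the worst and best extrema of [10], taken over mean-based markets. The third determines the surplus that consumers are guaranteed.

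**Theorem 3.** *As $h\to0$, with the infimum and suprema taken over mean-based markets,*

$$\inf\liminf_T\mathrm{Price}_T\to\frac{2\ell}{1+\ell},\qquad \sup\liminf_T\mathrm{Price}_T\to\frac{\ell\log(1/\ell)}{1-\ell},\qquad \sup\limsup_T\mathrm{Price}_T\to\sqrt\ell.$$

The upper bounds come from evaluating the mean price on each wave (Section C.3). The middle value is attained by firms that visit the equilibrium prices in lockstep. The other two need no design, by Theorem 2.

### 4.4 Different Histories

Now let two firms use strategies $p_{1,t}$ and $p_{2,t}$, each computing its scores and gaps against the other's history. They *synchronize* if $\|\bar p_{1,T}-\bar p_{2,T}\|_1\to0$, each firm's empirical strategy follows the $1$-wave within $\varepsilon$, and each firm's average profit divided by $\kappa$ satisfies (4).

**Theorem 4.** *Fix $\ell\le1/50$ and $\varepsilon$, and let $\mathcal A=\{\ell^{j/K}:0\le j<K\}$ with $K$ large.*

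*(i) There is $r>0$ with the following property. Fix thresholds $\gamma$ and a market $(p_t)$ from Theorem 2, and let $T$ be large enough. Any two MBAs with thresholds $\gamma$ synchronize if $\|\bar p_{i,t}-\bar p_t\|_1\le r/2$ for $i=1,2$ and $\sqrt T\le t\le T$.*

*(ii) Two FTRL firms with the same regularizer synchronize on an open set of initial scores and learning rates. For any common learning rate, this set contains almost every pair $(b,b)$.*

*(iii) Any two FTRL firms that sample their prices independently, and learn from the rival's realized prices, synchronize with positive probability.*

Near the wave, the firms step down through the grid almost simultaneously. The difference between their histories obeys a linear recursion. Over one cycle it grows by a factor $O(\log(1/\ell))$, while time grows by a factor of about $1/\ell$ (Section D).

## 5 Examples

**Price competition.** Table 1 evaluates our formulas. When undercutting takes 90% of a rival's demand, the average price under Hedge repeatedly exceeds the equilibrium price by 74%. When it takes 99%, the average price reaches five times the equilibrium price.

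High prices are not confined to the peaks. For $2\le t\le1/\ell$, we have $P(t)\ge(2\ell t)^{-1/2}\,\ell/\kappa$. As $\ell\to0$, any fixed multiple of the equilibrium price is therefore exceeded on all but a vanishing fraction of the cycle, measured in $\log t$.

*Table 1: Average price paid on fine grids, relative to the monopoly price.*

| $\ell$ | Equilibrium and worst extremum | Best extremum | Discounted FP | Peak of Hedge and of the class |
|---|---|---|---|---|
| 0.5 | 0.667 | 0.693 | 0.693 | 0.707 |
| 0.1 | 0.182 | 0.256 | 0.263 | 0.316 |
| 0.01 | 0.0198 | 0.0465 | 0.0596 | 0.1000 |
| 0.001 | 0.0020 | 0.0069 | 0.0138 | 0.0316 |

**Multi-unit auctions.** Suppose that eleven units are sold in a pay-as-bid auction. Two bidders each value ten units at $1$ and submit a single per-unit bid, with ties broken by a fair coin. The higher bidder wins ten units and the lower wins one. In terms of the margin $a=1-\text{bid}$, this is our game with $\ell=0.1$. Average revenue per unit is $0.818$ in equilibrium, and under Hedge in self-play it repeatedly falls to $0.684$.

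## 6 Discussion

Mean-based learning is highly predictable in these markets, but the prediction is not the competitive one. Prices vanish as loyalty disappears, but the peaks vanish at the rate $\sqrt\ell$ rather than $\ell$. No threats or communication are involved. Firms that learn from the same data crowd onto the same price, and the crowd undercuts itself slowly enough to earn more than the equilibrium profit. An audit for external regret or for dominated prices would not detect this.

Our results have limits. They are asymptotic and give no rate in $T$ or $h$. We do not determine which waves with $1<k<\infty$ occur on a given grid. For two firms with different histories, Theorem 4 is local, and the extrema over arbitrary pairs of MBAs remain open. So does the case in which shoppers compare three or more prices.

## AI Use Statement

This paper, including its proofs, was produced by an AI model. It has not been independently reviewed.

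# Appendix

Section A takes the limits in time and in the mesh. Section B proves the classification, Section C treats the standard algorithms and the extrema, and Section D treats different histories. Each main result is recalled in brief before its proof.

**Notation.** For $n\in\mathbb R_+^{\mathcal A}$, let $M(n)\doteq\max_{a\in\mathcal A}u(a,n)$, let $\mathrm{BR}(n)$ be the set of maximizers, and let $\theta(n)\doteq\sum_aan_a$. Constants $C$ depend only on $\ell$. For functions on the circle $\mathbb T\doteq\mathbb R/L\mathbb Z$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb T)$, and a prime is the derivative along $\mathbb T$.

## A Paths

### A.1 Long Horizons

The identity $u(a,b)+u(b,a)=\ell(a+b)+s\min\{a,b\}$ has two consequences. First,

$$u(p,p)\le\kappa\,\theta(p)\quad\text{for }p\in\Delta(\mathcal A),\text{ with equality exactly at point masses.}\tag{5}$$

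Second, for every nonzero $\xi\in\mathbb R^{\mathcal A}$ whose entries sum to zero,

$$u(\xi,\xi)=\frac s2\int_0^1\Big(\sum_{a>x}\xi_a\Big)^2dx>0.\tag{6}$$

In particular, $p\mapsto u(p,p)$ is convex on $\Delta(\mathcal A)$.

A *path* is a Lipschitz map $n$, defined on $[0,\infty)$ or $[0,1]$, with $n(0)=0$ and $\dot n(t)\in\Delta(\mathrm{BR}(n(t)))$ for almost every $t$. Given $\dot n\in\Delta(\mathcal A)$, this says that the nonnegative function $M(n)-u(\dot n,n)$ has integral zero. Its integrals over bounded intervals are continuous under uniform convergence, since the derivatives then converge weak\*. Paths therefore form a compact set under locally uniform convergence. This set is invariant under the rescalings $n(T\,\cdot)/T$.

For a market, let $N(t)$ interpolate the sums $\sum_{t'\le t}p_{t'}$ linearly. Under (1),

$$\int_0^T\big[M(N)-u(\dot N,N)\big]dt=o(T^2).$$

Every subsequential limit of $N(T\,\cdot)/T$ as $T\to\infty$ is therefore a path, which we call a *limit path* of the market.

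A path never uses a price $a\le\ell$. Indeed, $u(1,b)\ge u(a,b)$ for all $b$, strictly for $b=a$, so $a$ is not a best response when $n_a>0$.

Along a path, $M-u(a,n)$ is nonnegative and vanishes whenever $a$ is a best response. For almost every $t$, it follows that

$$\dot M=u(a,\dot n)\ \text{ for all }a\in\mathrm{BR}(n),\qquad\text{and so}\qquad\dot M=u(\dot n,\dot n).\tag{7}$$

We call a path *pure* if $M=\kappa\theta$ along it. By (5) and (7), this holds exactly when $\dot n$ is a point mass almost everywhere.

### A.2 The Circle

Place each price $a\in\mathcal A\cap(\ell,1]$ at the *site* $x=\log(1/a)\in\mathbb T$, and give it weight $w_x\doteq an_a$. Define $\psi$ on $\mathbb T$ by $\psi(0)=\kappa$ and $\psi(v)=e^{-v}$ for $0<v<L$. Since $e^{-L}=\ell$, we have

$$u(a,b)=b\,\psi\big(\log(1/a)-\log(1/b)\big)\qquad(a,b\in(\ell,1]).$$

The score curve is thus $S(v)\doteq u(e^{-v},n)=\sum_x\psi(v-x)w_x$ for $0\le v<L$.

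Along a path $\ell\le d\theta/dt\le1$, so we may use $\theta=\sum_xw_x$ as the clock. From here through Section B.2, dots are derivatives in $\theta$. Then $y\doteq\dot w$ is a probability measure on the sites of highest score, and $Z\doteq\dot S=\psi*y$ takes values in $[\ell,1]$. Real time is $t=S(0-)/\ell$, and $\int_{\mathbb T}S=s\theta$.

Direct integration gives, for every Lipschitz $f$ on $\mathbb T$,

$$\psi+\psi'=s\,\delta_0,\qquad\langle f-f',\psi(\cdot-x)\rangle=sf(x),\tag{8}$$

$$\langle\psi(\cdot-x),\psi(\cdot-x')\rangle=\tfrac s2\big[\psi(x-x')+\psi(x'-x)\big],\tag{9}$$

where $\delta_0$ is the Dirac mass. By (7) and (9), every path satisfies

$$\dot M=\sum_{x,x'}y_xy_{x'}\psi(x-x')=\|Z\|^2/s.\tag{10}$$

**Lemma 1.** *Along a path, consecutive sites $x$ and $x+g$ satisfy*

$$S(x+g)=e^{-g}\big(S(x)+\tfrac s2w_x\big)+\tfrac s2w_{x+g},\qquad w_x\le\tfrac2s(e^g-1)M.$$

*Proof.* Between sites, $S'=-S$. At a site $x$, the curve jumps up by $sw_x$ and takes the middle value. This gives the identity. When $S(x)=M$, the inequality follows from $S(x+g)\le M$. It persists because $w_x$ grows only at such times and $M$ never decreases. $\square$

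### A.3 Fine Grids

By Lemma 1 and $M\le\theta$, an arc of length $\lambda$ carries weight at most $C\theta(\lambda+h)$. Hence

$$|S(\theta,v)-S(\theta',v')|\le|\theta-\theta'|+C\theta\,(|v-v'|+h).$$

Take any sequence of paths on grids with $h\to0$. By the Arzelà–Ascoli argument, a subsequence of their curves $S^j$ converges locally uniformly to a locally Lipschitz function $S$, which we call a *fine limit*. For paths on $[0,1]$, we also let the final values of $\theta$ converge. The largest scores converge to $M=\max_vS$, and real time converges to $t=S(\theta,0)/\ell$. Since the clocks are uniformly bi-Lipschitz, convergence also holds in real time.

**Lemma 2.** *Let $S$ be a fine limit and $Z=\dot S$. For almost every $\theta$, $Z=\psi*y$ for a probability measure $y$ on the maximizers of $S$, and*

$$\langle S-S',Z\rangle=sM,\qquad\|Z\|^2\le s\dot M.$$

*Proof.* Along a subsequence, the measures $y^j_\theta(dv)\,d\theta$ converge weakly on bounded time intervals to some $y_\theta(dv)\,d\theta$. By uniform convergence, $\iint(M^j-S^j)\,dy^j_\theta\,d\theta=0$ passes to the limit, which gives the claim about the support. Convolving a continuous test function with $\psi$ preserves continuity, so $Z^j=\psi*y^j$ converges weak\* to $\psi*y$. It also converges weak\* to $Z$. The identity now follows from (8). The inequality follows by integrating (10) over an arbitrary interval and using weak lower semicontinuity of the norm. $\square$

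## B Classification

### B.1 Reflection of Slopes

The slope $S'$ changes abruptly when a peak passes. The next lemma shows that its magnitude does not.

**Lemma 3.** *Every fine limit satisfies, for all $\theta$ and $\theta'$,*

$$\big\|\,|S'(\theta,\cdot)|-|S'(\theta',\cdot)|\,\big\|_\infty\le C|\theta-\theta'|,\tag{11}$$

$$\|S(\theta,\cdot)\|^2+\|S'(\theta,\cdot)\|^2=2s\int_0^\theta M.\tag{12}$$

*Proof.* Fix a small $\lambda>0$ and take $j$ so large that the mesh is below $\lambda$. Consider a window $I=(v,v+\lambda)$ whose endpoints are not sites, which excludes only finitely many $v$. Set

$$H^j(\theta,v)\doteq2\max_{\text{sites }x\in I}S^j(\theta,x)-S^j(\theta,v)-S^j(\theta,v+\lambda).$$

For almost every $\theta$, and every site $x$ attaining this maximum,

$$\dot H^j=2Z^j(x)-Z^j(v)-Z^j(v+\lambda).\tag{13}$$

If $y^j(I)=0$, then $Z^j$ decays exponentially across $I$, so

$$\dot H^j=Z^j(v)\big(\lambda-2(x-v)\big)+O(\lambda^2).\tag{14}$$

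Suppose instead that $\mu\doteq y^j(I)>0$. The mass outside $I$ still contributes $O(\lambda)$ to (13). Every site of $I$ that carries mass attains the maximum, so we may average (13) over $x$ with weights $y^j_x/\mu$. Since $\psi(z)+\psi(-z)=1+\ell+O(\lambda)$ for $|z|\le\lambda$, the mass inside $I$ contributes $\mu(1+\ell)+O(\lambda)$ to the average of $2Z^j(x)$. It also contributes $\mu(1+\ell)+O(\lambda)$ to $Z^j(v)+Z^j(v+\lambda)$, and the leading terms cancel.

In all cases, then, $|\dot H^j|\le C\lambda$ and $|H^j|\le C\lambda\theta$. As $j\to\infty$, $H^j$ converges to

$$H_\lambda\doteq2\max_{[v,v+\lambda]}S-S(v)-S(v+\lambda).$$

Wherever $S'$ exists, $H_\lambda/\lambda\to|S'|$ as $\lambda\to0$. This proves (11).

For (12), let $\lambda\to0$ along a sequence and put

$$E^j_\lambda\doteq\lambda^{-2}H^j\dot H^j+S'Z^j.$$

These functions are uniformly bounded on bounded time intervals. We claim that $\lim_{\lambda}\limsup_j|E^j_\lambda|=0$ at almost every $(\theta,v)$.

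If $S'(\theta,v)=0$, the claim follows from $H_\lambda/\lambda\to0$. If $S'(\theta,v)\ne0$, then $S(\theta,v)<M$. For small $\lambda$ and then large $j$, the window carries no mass and (14) applies. Moreover, $(x-v)/\lambda$ tends to $1$ if $S'>0$ and to $0$ if $S'<0$. Thus $\dot H^j/\lambda=-Z^j(v)\operatorname{sign}S'+o(1)$ and $H^j/\lambda=|S'|+o(1)$, which proves the claim.

Integrate $E^j_\lambda$ over $[0,\theta]\times\mathbb T$. Dominated convergence and the weak\* convergence of $Z^j$ give

$$\tfrac12\|S'(\theta,\cdot)\|^2=-\int_0^\theta\langle S',Z\rangle.$$

Adding $\tfrac12\|S(\theta,\cdot)\|^2=\int_0^\theta\langle S,Z\rangle$ and applying Lemma 2 yields (12). $\square$

### B.2 The Lyapunov Function

For a path or a fine limit, and $\theta>0$, define

$$V\doteq\frac{M^2}{2\int_0^\theta M}.\tag{15}$$

Since $\ell\theta\le M\le\theta$, we have $\ell^2\le V\le1/\ell$. As $V$ involves no derivatives, it passes to limits locally uniformly at positive times. Let

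$$m_k\doteq\frac{s}{2k\tanh(L/(2k))},\qquad m_\infty\doteq\frac sL.$$

These values decrease strictly from $m_1=\kappa$ to $m_\infty$.

**Lemma 4.** *On a fine limit, $V$ is nondecreasing. If $V$ is constant on an open interval, then $V=m_k$ there for some $k$, and*

$$S(\theta,v)=m_k\theta\,F_k(v-\tau),\qquad\tau=\log\theta+\text{constant}.$$

*On that interval, for some $c>0$, we have $ct=e^\tau F_k(\tau)$ and*

$$\frac{S(\theta,\log(1/a))}{t}=W_k(ct,a),\qquad\frac\theta t=\frac{\ell}{m_kF_k(\tau)}.\tag{16}$$

*Proof. Monotonicity.* Let $G\doteq S-S'$. Since $\langle S,S'\rangle=0$, (12) gives $\|G\|^2=sM^2/V$. By Lemma 2,

$$\Big\|Z-\frac VMG\Big\|^2=\|Z\|^2-sV\le s(\dot M-V).\tag{17}$$

Differentiating (15) gives $\dot V=(2V/M)(\dot M-V)\ge0$.

*Traveling profile.* Suppose that $V$ is constant on an interval. Then $\dot M=V$, and (17) gives the transport equation $\dot S=(\dot M/M)(S-S')$. Hence

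$$S(\theta,v)=M\,F(v-\log M)$$

for a fixed Lipschitz function $F$ with maximum $1$. By (8), in the sense of distributions,

$$sy=Z+Z'=V\,(F-F'')(\cdot-\log M).$$

The measure $y$ lives on the maximizers of $S$, so $F''=F$ on the open set $\{F<1\}$. On a component of this set with length $\lambda_i$ and midpoint $v_i$,

$$F=\frac{\cosh(v-v_i)}{\cosh(\lambda_i/2)},\qquad F^2-F'^2=\cosh^{-2}(\lambda_i/2).$$

Almost everywhere on $\{F=1\}$, we have $F^2-F'^2=1$.

*Equal spacing.* The profile moves at positive speed, so (11) gives $\||F'|(\cdot+z)-|F'|\|_\infty=O(|z|)$. Thus $|F'|$ has a Lipschitz representative, and $F^2-|F'|^2$ is continuous. Its values lie almost everywhere, and hence everywhere, in the countable closed set $\{1\}\cup\{\cosh^{-2}(\lambda_i/2)\}_i$. It is therefore constant.

If the constant is $1$, there are no components and $F=F_\infty$. Otherwise $\{F=1\}$ is null and all components have the same length, which must be $L/k$ for an integer $k$. Then $F$ is a translate of $F_k$.

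Finally, $\int_{\mathbb T}F_k=\int_{\mathbb T}(F_k^2+F_k'^2)=s/m_k$. Hence $V=sM^2/\|G\|^2=m_k$, and $\int_{\mathbb T}S=s\theta$ gives $M=m_k\theta$. The remaining formulas follow from $t=S(\theta,0)/\ell$. $\square$

### B.3 Proof of Theorem 1

On a fixed grid, $V$ need not be monotone. We must rule out a slow drift between waves.

**Lemma 5.** *Every sequence of mean-based markets on grids with $h\to0$ has a subsequence and an index $k$ such that every fine limit of limit paths of these markets is a $k$-wave, in the sense of (16).*

*Proof.* For the $j$th market, define $V^j(t)$ for large real $t$ by applying (15) to the interpolation $N$. This function is continuous, and its limit points as $t\to\infty$ are the values of $V$ on limit paths. Pass to a subsequence along which $\liminf_tV^j\to V_-$ and $\limsup_tV^j\to V_+$.

Suppose that $V_-<V_+$. Choose $V_-<V_1<V_2<V_+$ with $V_2$ different from every $m_k$. For large $j$, there are arbitrarily late times $T<T'$ with

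$$V^j(T)=V_2,\qquad V^j(T')=V_1,\qquad V^j\le V_2\ \text{ on }[T,T'].$$

Rescale at $T$ and let $T\to\infty$, and then let $j\to\infty$. At both stages, take subsequences along which the ratio $T'/T$ converges, with final limit $R\in[1,\infty]$. We obtain a fine limit with $V=V_2$ at real time $1$.

If $R<\infty$, then $V=V_1$ at time $R$, contradicting monotonicity. If $R=\infty$, then $V\le V_2$ after time $1$. So $V$ is constant there, and Lemma 4 contradicts the choice of $V_2$.

Hence $V_-=V_+$. Every fine limit of limit paths has this constant value of $V$, and Lemma 4 applies. $\square$

**Theorem 1 (restated).** *On fine grids, each mean-based market follows some wave within $\varepsilon$.*

*Proof.* Otherwise there are counterexamples on grids with $h\to0$. Take the subsequence and the index $k$ from Lemma 5. Each market has arbitrarily large $T$ for which no $c$ satisfies (2). A limit path along these $T$ satisfies

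$$\sup_{1\le t\le1/\varepsilon}\ \sup_{\ell<a\le1}\big|u(a,n(t))/t-W_k(ct,a)\big|\ge\varepsilon\quad\text{for every }c>0.$$

No fine limit of these paths can be a $k$-wave, a contradiction. $\square$

## C Algorithms and Extrema

### C.1 Proof of Theorem 2

Call a market *concentrated* if, for every $\zeta>0$, the distribution $p_{t+1}$ gives probability at least $1-\zeta$ to a single element of $\mathrm{BR}(\bar p_t)$ in all but $o(T)$ rounds $t\le T$. Concentrated markets are mean-based, and FP is concentrated.

**Lemma 6.** *On any grid, FTRL is concentrated for almost every $(b_i)_i$.*

*Proof.* Let $K=|\mathcal A|$, and let $A$ be the payoff matrix. Number the groups so that $\alpha_1$ is largest, and put $\eta_t\doteq\eta_{1,t}$. Then $\eta_{i,t}/\eta_t$ is bounded away from zero for every $i$. By Fubini's theorem, we may fix the differences $b_i-b_1$ and let $b_1$ range over a unit cube.

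*The update map.* Let $\chi_i(z)$ maximize $\langle z,p\rangle-\sum_a\rho_i(p(a))$ over $\Delta(\mathcal A)$. The maximizer has full support and satisfies

$$\rho_i'(p(a))-\rho_i'(p(b))=z_a-z_b.\tag{18}$$

By implicit differentiation, $\chi_i$ is $C^1$ with derivative

$$\operatorname{diag}(g)-\frac{gg^\top}{\sum_ag_a},\qquad g_a\doteq1/\rho_i''(p(a)).$$

This matrix is positive semidefinite, and vectors in its range sum to zero. Its trace is $\sum_{a\ne b}g_ag_b/\sum_ag_a$, which is at least $1/K$ times the second largest $g_a$.

The state $z=b_1+U_t$ evolves by

$$\Phi_t(z)\doteq z+AX_t(z),\qquad X_t(z)\doteq\sum_i\omega_i\,\chi_i\big(\eta_{i,t}(z+b_i-b_1)\big).$$

The map $\Phi_t$ is injective. Indeed, suppose that $\Phi_t(z)=\Phi_t(z')$, and let $\xi=X_t(z)-X_t(z')$. Monotonicity of $X_t$ gives $0\le\langle\xi,z-z'\rangle=-u(\xi,\xi)$. By (6), $\xi=0$, so $z=z'$.

*Volume.* Let $B\doteq DX_t(z)$, which is symmetric and positive semidefinite. By (6), the eigenvalues of $B^{1/2}AB^{1/2}$ have nonnegative real parts. For some $c_0>0$ depending only on the game,

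$$|\det D\Phi_t|=|\det(I+B^{1/2}AB^{1/2})|\ge1+\operatorname{tr}(B^{1/2}AB^{1/2})\ge1+c_0\operatorname{tr}B.\tag{19}$$

Let $J_T$ be the absolute Jacobian of $b_1\mapsto b_1+U_T$. This map is injective and sends the unit cube into a cube of side $T+1$. Hence $\int J_T\,db_1\le(T+1)^K$. The sum $\sum_TJ_T(T+1)^{-K-2}$ is therefore integrable, so for almost every $b_1$,

$$\log J_T=O(\log T).\tag{20}$$

*Counting near ties.* Fix such a $b_1$ and any $R>0$. Call round $t$ *close* if the two largest entries of $U_t$ differ by at most $R/\eta_t$. In a close round, both of these prices are within a constant of the largest entry of $\eta_t(b_1+U_t)$. Some price has probability at least $1/K$, so (18) and $\rho_1'(0+)=-\infty$ bound both of their probabilities in $p_{1,t+1}$ away from zero.

It follows that $\operatorname{tr}B\ge c'\eta_t$ in close rounds, with $c'>0$ independent of $t$. By (19) and (20), the number of close rounds up to $T$ is $O(\log T/\eta_T)=o(T)$.

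In every other round, the leader of $U_t$ also leads each $\eta_{i,t}(b_i+U_t)$, by a margin that tends to infinity with $R$ uniformly in $t$. By (18), it receives probability at least $1-\zeta$ once $R$ is large. $\square$

**Theorem 2 (restated).** *On fine grids, FP and almost every FTRL market follow the $1$-wave and satisfy (4).*

*Proof.* These markets are concentrated. In a round where $p_{t+1}$ gives probability at least $1-\zeta$ to $a\in\mathrm{BR}(\bar p_t)$,

$$M(N(t+1))-M(N(t))\ge u(a,p_{t+1})\ge\kappa\,\theta(p_{t+1})-O(\zeta).$$

Likewise, $u(p_{t+1},p_{t+1})\ge\kappa\,\theta(p_{t+1})-O(\zeta)$. With (5) and (7), this shows that every limit path is pure and that $\mathrm{Price}_T-\theta(\bar p_T)\to0$.

A fine limit of pure paths has $V\equiv\kappa=m_1$, so it is a $1$-wave by Lemma 4. For $0\le\tau\le L$,

$$F_1(\tau)=\frac{e^{-\tau}+\ell e^\tau}{2\kappa},\qquad ct=\frac{1+\ell e^{2\tau}}{2\kappa}.\tag{21}$$

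Thus (16) gives $\theta/t=P(ct)$, and periodicity extends this to all $\tau$. The compactness argument that proved Theorem 1 now gives (2) and (4) together. $\square$

### C.2 Proof of Corollary 1

**Corollary 1 (restated).** *The long-run price of discounted FP tends to $\sqrt\ell\,(\pi-4\arctan\sqrt\ell)/L$ as $d\to1$ and then $h\to0$.*

*Proof.* Give round $t$ duration $d^{-t}$, and let $N$ be the resulting continuous occupation vector. Each price is a best response to $N$ at the start of its round. By induction, $M\ge\kappa\theta$ at the end of every round.

Rescale at the end of round $T$, along any sequence with $d\to1$ and $d^T\to0$. The rescaled durations vanish on bounded intervals, so every limit is a pure path. Each later round advances the logarithm of time by $(1+o(1))\log(1/d)$. The mean price over the next $\lfloor L/\log(1/d)\rfloor$ rounds therefore tends to

$$\frac1L\int_1^{1/\ell}\frac{d\theta}{t}.$$

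This integral passes to fine limits, where it covers one period of a $1$-wave. By (16) and (21), it then equals

$$\frac1L\int_0^L\frac{2\ell e^\tau}{1+\ell e^{2\tau}}\,d\tau=\frac{\sqrt\ell\,(\pi-4\arctan\sqrt\ell)}{L}.$$

By compactness, on a fine grid and for $d$ near $1$, every sufficiently late block of this length has mean price within $\varepsilon/2$ of that value. Averaging over blocks completes the proof. $\square$

### C.3 Proof of Theorem 3

**Theorem 3 (restated).** *The worst extremum, best extremum, and highest recurring price tend to $\ell/\kappa$, $\ell L/s$, and $\sqrt\ell$.*

*Proof. Bounds.* Along times $T$ that produce a limit path $n$, convexity and (7) give

$$\liminf\kappa\,\mathrm{Price}_T\ge\int_0^1u(\dot n,\dot n)\,dt=M(n(1))\ge\ell.$$

Hence $\liminf_T\mathrm{Price}_T\ge\ell/\kappa$ in every mean-based market.

In the other direction, (5) gives $\mathrm{Price}_T\le\theta(\bar p_T)$. The limit points of $\theta(\bar p_T)$ are the values of $\theta/t$ on limit paths. By Lemma 5, the fine limits of these paths are waves. By (16), as $t$ ranges over $[1,1/\ell]$, the ratio $\theta/t$ on a $k$-wave fills the interval

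$$\Big[\frac{\ell L}{s}\,\frac{\tanh x}{x},\ \frac{\ell L}{s}\,\frac{\sinh x}{x}\Big],\qquad x=\frac L{2k}.$$

For $k=\infty$, this is the single point $\ell L/s$. The left endpoint is always at most $\ell L/s$. The right endpoint is largest at $k=1$, where it equals $\sqrt\ell$. This gives both upper bounds.

*Attainment.* By Theorem 2, FP attains $\ell/\kappa$ and $\sqrt\ell$ in the limit. For the middle value, let $p^*$ be a symmetric equilibrium on the grid. Take a sequence of prices in its support whose counts stay within a constant of $Tp^*$, as in [10, Lemma 4], and let all firms follow it. The prices played have gaps $O(1/T)$, so the market is mean-based. An MBA generates it by following the sequence until its feedback deviates and using FP afterwards.

In this market, $\mathrm{Price}_T\to\theta(p^*)$. The limit path $tp^*$ has constant $\theta/t$, so its fine limits have $k=\infty$. Hence $\theta(p^*)\to\ell L/s$. $\square$

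## D Different Histories

Write $q\doteq\ell^{1/K}=e^{-h}$ and $a_j\doteq q^j$ for $0\le j<K$, with site $0$ following site $K-1$. Let $\Lambda$ be the compact set of endpoints $n(1)$ of pure paths on $[0,1]$. The empirical strategies of a concentrated market approach $\Lambda$.

Since $F_1$ has a unique maximizer on $\mathbb T$, Lemma 4 gives the following fact, uniformly over pure paths as $K\to\infty$.

$(*)$ *For $\ell^2\le t\le1$, all best responses lie within $o(1)$ of a point $\tau=\log\theta+\text{constant}$. The time $t$ is within $o(1)$ of a constant multiple of $e^\tau F_1(\tau)$.*

**Lemma 7.** *For $\ell<1/2$ and large $K$, each $z\in\Lambda$ has its best responses within two adjacent sites.*

*Proof.* Take a pure path ending at $z$, with clock $\theta$ and final value $\theta_1$. Fix a small $\zeta>0$ with $2\ell e^\zeta<1$, $\ell e^{2\zeta}<\kappa$, and $2\zeta<L$. By $(*)$, all best responses during $[e^{-\zeta}\theta_1,\theta_1]$ lie in an arc of length $2\zeta$. Order the sites along this arc, and let $i$ be the first best response at $\theta_1$. Let $M_i$ be the largest score among the sites of the arc up to $i$.

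While a site after $i$ is played, $\dot M_i\le\ell e^{2\zeta}<\kappa=\dot M$. This applies at almost every time with $M_i<M$. So $M-M_i$, once positive, cannot return to zero. It is zero at $\theta_1$, and therefore throughout the interval. Sites after $i$ are thus played only on a null subset of the interval.

During $[\ell e^\zeta\theta_1,e^{-\zeta}\theta_1]$, the point $\tau$ stays at distance at least $\zeta$ from its final position. Suppose that some $j\ge i+2$ is also a best response at $\theta_1$. Sites $j-1$ and $j$ come after $i$ and lie within $o(1)$ of that final position, so their weights have not changed since $\ell e^\zeta\theta_1$. By Lemma 1, each weight is at most $\frac2s(e^h-1)\ell e^\zeta M(\theta_1)$. The identity in Lemma 1 then gives, at $\theta_1$,

$$M\le e^{-h}M+2\ell e^\zeta(e^h-1)M,$$

which is false for small $h$. $\square$

A *two-firm path* is a Lipschitz pair $(n^1,n^2)$ starting at zero, with $\dot n^i\in\Delta(\mathrm{BR}(n^{3-i}))$ for almost every real time. The compactness statements of Section A.1 apply unchanged. Let $O_r$ be the set of pairs of distributions within distance $r$ of $\{(z,z):z\in\Lambda\}$, using the larger of the two $\|\cdot\|_1$ distances.

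**Lemma 8.** *Let $\ell\le1/50$, let $K$ be large, and then let $r$ be small. If a two-firm path on $[0,1]$ has $(n^1(t),n^2(t))/t\in O_r$ for all $t>0$, then $n^1=n^2$, and this path is pure.*

*Proof. Order of play.* By Lemma 7 and compactness, for small $r$ each positive time has a neighborhood on which both firms' best responses lie in one pair $\{j,j+1\}$. Site $j+1$ earns strictly more than site $j$ against both sites, because $\ell/q<\kappa<q$. Each firm therefore switches at most once in this neighborhood, from $j$ to $j+1$.

Play thus alternates between common stays at a site and *handovers*, possibly of length zero, in which one firm has moved to $j+1$ and the other is still at $j$. A *lap* runs from the end of one handover into site $0$ to the end of the next.

*Length of a lap.* For small $r$, every lap multiplies time by at least $0.9/\ell$. Otherwise, rescale offending laps to end at time $1$ and let $r\to0$. The limit has $n^1=n^2$, and it is pure by the order of play. On it, every site is a best response at some time in $[\ell/0.9,1]$. This contradicts $(*)$, since a full turn of the $1$-wave multiplies time by $1/\ell$.

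*Growth of the difference.* Let $\Delta\doteq n^2-n^1$ and $z_j\doteq a_j\sum_{i\le j}\Delta_i$, with $z_{-1}=z_{K-1}=0$. Firm 1's score at site $j$ exceeds firm 2's by

$$D_j\doteq u(a_j,\Delta)=\tfrac s2(qz_{j-1}+z_j).$$

The vector $\Delta$ is constant during common stays. When a handover from $j$ begins, the leading firm is indifferent between $j$ and $j+1$. The other firm follows once it too is indifferent. The signed duration, positive if firm 1 leads, is therefore

$$\lambda=\frac{D_{j+1}-D_j}{u(a_{j+1},a_{j+1})-u(a_j,a_{j+1})},\tag{22}$$

with indices modulo $K$. The handover adds $\lambda$ to $\Delta_j$ and subtracts it from $\Delta_{j+1}$.

Let $z$ be the vector at the start of a lap, and let $z^+$ be its value before the last handover of that lap. For $j\le K-2$, the denominator in (22) is $a_j(\kappa q-\ell)$, and the handover changes only $z_j$. Put $\nu\doteq2\kappa/s$ and $\beta\doteq1/(1-\nu(1-q))$. Then

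$$z^+_j=z_j+\beta\big[z_{j+1}-(1-q)z_j-qz^+_{j-1}\big].$$

In terms of $\xi_j\doteq z_j^+-z_{j+1}$, this reads

$$\xi_j=-\beta q\,\xi_{j-1}+(\beta-1)(z_{j+1}-z_j),\qquad\xi_{-1}=-z_0.$$

We have $\beta q\ge1$. As $K\to\infty$, also $(\beta q)^K\to e^{(\nu-1)L}$ and $K(\beta-1)\to\nu L$. Hence

$$\|z^+\|_\infty\le\big[1+e^{(\nu-1)L}(1+2\nu L)+o(1)\big]\|z\|_\infty.$$

In the last handover, the denominator in (22) is $\kappa-a_{K-1}\to s/2$. So $|\lambda|\le(2+o(1))\|z^+\|_\infty$, and each coordinate of $z^+$ changes by at most $|\lambda|$.

For $\ell\le1/50$, we have $\nu\le1.041$ and $(\nu-1)L\le0.16$. For large $K$, a lap therefore multiplies $\|z\|_\infty$ by at most

$$3\big[1+e^{0.16}(1+2.082L)\big]+o(1)\le7+8L<0.9/\ell.$$

The interval $[t,1]$ contains at most $\log(1/t)/\log(0.9/\ell)$ full laps, and at most two partial laps, which contribute a bounded factor. Since $\|z(t)\|_\infty\le t$, letting $t\to0$ gives $z(1)=0$. Rescaling gives $n^1=n^2$ at every time, and the order of play makes this path pure. $\square$

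**Theorem 4 (restated).** *Two MBAs that stay near a market from Theorem 2 for long enough synchronize. For FTRL, this happens on an open set of parameters, and with positive probability under sampling.*

*Proof.* (i) Take $r$ from Lemma 8. We use only that both firms satisfy (1) with a fixed $o(T)$ bound. For large $T$, their empirical strategies lie in $O_{2r/3}$ throughout $[\sqrt T,T]$.

Suppose that for arbitrarily large $T$, some such pair later leaves $O_r$. Rescale at the first time after $T$ at which its distance from $\{(z,z):z\in\Lambda\}$ equals $r$. By the fixed bound in (1), a subsequence converges to a two-firm path on $[0,1]$. This path stays in $O_r$ and ends at distance $r$. By Lemma 8 it ends at distance $0$, a contradiction.

For large $T$, the pair thus remains in $O_r$ forever. By Lemma 8, all its limit paths have $n^1=n^2$ and are pure. The rescaled strategies converge weak\* to point masses, and hence converge locally in $L^1$. Each firm's average profit is therefore $\kappa\,\theta(\bar p_{i,t})+o(1)$. The proof of Theorem 2 now gives synchronization.

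(ii) Start from a common initial score for which Lemma 6 holds. By (18), all nearby initial scores and learning rates give MBAs with common thresholds $\gamma$. Choose $T$ as in (i). The first $T$ rounds depend continuously on the parameters, so the hypothesis of (i) holds on a neighborhood.

(iii) Let $p_{i,t}$ now denote the point mass at the realized price, and let $\gamma$ be thresholds for both algorithms. Fix an FP market that best responds from round 2 onward. FTRL strategies have full support, so for any $T$, with positive probability both firms draw the FP prices in the first $T$ rounds.

Condition on this event. By Azuma's inequality and a union bound, with probability at least $1/2$, the sums in (1) are at most

$$(K+1)\sum_{t\le T'}\gamma_t+C\,T'^{\,2/3}$$

for both firms and every horizon $T'$. This bound does not depend on $T$, so the argument for (i) applies once $T$ is large. $\square$
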